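\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Flag}{\textsc{Alg-Flag}}
\newcommand{\Nom}{\textsc{Alg-Nominate}}

\title{The Round Complexity of Consensus Resilient to\\ Crash Failures and Strategic Manipulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many rounds synchronous consensus needs when up to $f$ of $n$ agents crash and up to $c$ agents collude. We use the model of Bei, Chen and Zhang, in which colluders share a most preferred value and never risk a violation of consensus. Their protocols take between $2f+2$ and $3f+4$ rounds, and they asked whether the gap to the classical $f+1$ can be closed. When $c+f<n$, we close it with a deterministic protocol. For $n-1$ colluders and any $f\le n-2$, we give a protocol with $f+O(1)$ rounds. It is deterministic if the number of possible values exceeds a bound of order $n(f+1)$. Otherwise it uses private coins, and relies on colluders avoiding every positive risk of violation. Finally, some cost is unavoidable: with at least three values and $3\le f\le n-2$, every deterministic protocol that resists $n-1$ colluders who may misreport their preferences needs at least $f+2$ rounds.
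\end{abstract}

\section{Introduction}

In a synchronous system of $n$ processes, consensus with up to $f\le n-2$ crash failures can be solved in $f+1$ rounds and no fewer~\cite{DS83,AT99}. The standard protocols assume that no participant cares which value is chosen. An agent that does care can often gain by hiding a message, inventing one, or pretending to crash.

Bei, Chen and Zhang~\cite{BCZ12} introduced a solution concept for this situation. A protocol is \emph{$(c,f)$-resilient} if no group of at most $c$ agents with a common favorite value has a deviation that preserves consensus in every run and helps a member in some run. They gave deterministic protocols for $c=2$, with $2f+2$ rounds for $f\le n-2$ and $3f+3$ rounds for $f\le n-1$. They also gave a randomized protocol for $c=n-1$ with $3f+4$ rounds. They asked whether $f+1$ rounds can be reached, or whether resisting manipulation has an intrinsic cost in time.

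An example shows where such a cost could come from. Suppose that a protocol has selected the value of agent $1$, and that agent $1$ then fails to send a message that it must send before deciding. If all the other agents collude, they have learned that no honest agent will ever decide, so they can safely substitute their own value. To forestall this, the protocol must itself drop a winner that is seen to crash undecided. But the replacement can crash too, and each replacement seems to take a round to announce and another to confirm.

We show that for $f\le n-2$ these delays need not accumulate. Our contributions are as follows.
\begin{itemize}
\item If $c+f<n$, there is a deterministic $(c,f)$-resilient protocol with the optimal $f+1$ rounds (Theorem~\ref{thm:flag}). It also implements group-strategyproof voting rules on restricted preference domains, such as the median.
\item For every $f\le n-2$, there is an $(n-1,f)$-resilient protocol with $f+O(1)$ rounds (Theorem~\ref{thm:nom}). It is deterministic when the set of values has size above a bound of order $n(f+1)$. For smaller sets it uses private coins, in the sense of Remark~2 below.
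\item If there are at least three values, $3\le f\le n-2$, and colluders may misreport their preferences, then no deterministic $(n-1,f)$-resilient protocol takes $f+1$ rounds (Theorem~\ref{thm:lower}).
\end{itemize}
Thus resilience costs no time if some honest agent is sure to survive. Against the largest coalitions, in the range where both of the last two results apply, it costs at least one round and at most a constant number. Our constant is large, we do not treat $f=n-1$, and our protocols do not stop early as those of~\cite{BCZ12} do.

\subsection{Related work}

We take from~\cite{BCZ12} the model and three devices: a consistency check backed by a punishment, counting missing agents to deter pretended crashes, and unpredictable tags to deter invented messages. The round-versus-crash count in our first protocol is related to the notion of waste of Dwork and Moses~\cite{DM90}. Lemma~\ref{lem:late} is the classical chain argument~\cite{DS83}.

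Halpern and Vila\c{c}a~\cite{HV16} study fair consensus with crashes. They rule out ex post Nash equilibria. Under assumptions on a distribution over failure patterns, they give an $(f+1)$-round randomized Nash equilibrium, which protects against a single deviator. Zhang, Shen and Zhao~\cite{ZSZ22} treat omission failures, again without coalitions. Clementi et al.~\cite{CGPS17} study fair consensus with coalitions in the gossip model. Ranchal-Pedrosa and Gramoli~\cite{RG21} consider partial synchrony and agents who profit from disagreement. These works use other solution concepts and do not settle the question above. Our lower bound is similar in form to the one-round price of tolerating unreliable failure detection~\cite{DG02}, though its cause is different.

\paragraph{Paper organization.}
Section~\ref{sec:model} gives the model and a dictatorship lemma. Section~\ref{sec:protocols} presents the two protocols. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:end} lists open problems.

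\section{Modeling consensus with crashes and colluding agents}\label{sec:model}

\subsection{System model}

The agents $\Pi=\{1,\dots,n\}$ run in synchronous rounds $1,2,\dots$. In each round an agent sends messages to any agents it chooses, then receives the messages of that round, and then may decide. \emph{Time $t$} is the end of round $t$. The \emph{history} of an agent consists of the messages it has received.

A \emph{failure pattern} $F$ names at most $f$ \emph{faulty} agents; the others are \emph{correct}. For each faulty agent it gives a crash round and the set of other agents that it \emph{reaches} in that round. The crash is \emph{silent} if this set is empty. An agent \emph{completes} round $t$, or is \emph{alive} at time $t$, if it has not crashed in round $t$ or earlier. Only such agents receive and decide at time $t$.

The \emph{link} $(x,y,t)$ is \emph{present} if $x$ completes round $t$, or crashes in round $t$ and reaches $y$. A message is delivered exactly when its link is present. We assume $f\le n-2$ throughout, so at least two agents are correct.

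Let $V$ be a finite set of values with $|V|\ge3$. The private \emph{type} $\theta_i$ of agent $i$ is a strict preference order on $V$. Its most preferred value is its \emph{top} $v_i$. An agent decides at most once, on a value of $V$ or on a punishment symbol $\top\notin V$.

\subsection{Resilient consensus}

A run is \emph{honest} if every agent follows the protocol until it crashes.

\begin{definition}
A \emph{consensus protocol} satisfies the following in every honest run. Termination: every correct agent decides. Uniform Agreement: all decisions, including those of faulty agents, are equal. Validity: the decision is the top of some agent. The protocol \emph{takes $R$ rounds} if every correct agent decides by time $R$ in every honest run.
\end{definition}

A \emph{deviation} of a coalition $C$ gives its members new algorithms, which may depend on the types of all members. Colluders may send each other any messages in the ordinary rounds, and they may crash. Agents outside $C$ are \emph{honest}.

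\begin{definition}[following~\cite{BCZ12}]
A deviation is \emph{legal} if, for every failure pattern and all types, Termination and Uniform Agreement hold and nobody decides $\top$. It is \emph{profitable} if, for some failure pattern and some types in which all members of $C$ have the same top, a correct member strictly prefers its outcome to that of the honest run. A consensus protocol is \emph{$(c,f)$-resilient} if no coalition of size at most $c$ has a legal and profitable deviation.
\end{definition}

\paragraph{Remark 1 (on misreporting).}
Acting as if one had a different type is legal under this definition. It is also treated as legal in~\cite[Theorem 1 and Remark 1]{BCZ12}. One could instead demand that the decision after a deviation be some agent's true top. This leaves fewer legal deviations, so our protocols remain resilient. Our lower bound does use misreporting, in Lemma~\ref{lem:dict}.

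\paragraph{Remark 2 (on coins).}
If agents have private coins, we require consensus and legality for every outcome of the coins, and we test profitability outcome by outcome. This matches the utility $-\infty$ that~\cite{BCZ12} assigns to a violation. Their randomized protocol makes a manipulation fail with high probability. The coin version of ours guarantees only a positive probability.

\subsection{Dictatorship}

This subsection is needed only for the lower bound.

\begin{proposition}[Gibbard--Satterthwaite~\cite{Gib73,Sat75}]\label{prop:gs}
Consider a voting rule defined on all profiles of strict orders on a finite set. If its range has at least three values and no voter can gain by misreporting, then some voter always obtains its most preferred value in the range.
\end{proposition}

The next lemma is a version of~\cite[Theorem 1]{BCZ12}. Since a faulty agent has nothing to gain, Proposition~\ref{prop:gs} does not apply directly to the $n$ agents. We therefore give a proof that uses coalitions.

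\begin{lemma}\label{lem:dict}
In a deterministic $(n-1,f)$-resilient protocol, every failure pattern $F$ has a \emph{dictator} $D(F)$: an agent whose top is decided in the honest run under $F$, whatever the types are.
\end{lemma}
\begin{proof}
Fix $F$ and two correct agents. A \emph{bloc} is a set of agents containing exactly one of these two. A bloc with a common top cannot help its correct member by misreporting. In particular, if the outcome is $w$ and we give a bloc a common type with top $w$, the outcome stays $w$.

Call a bloc \emph{decisive} if the outcome is $b$ whenever all its members have top $b$. We claim that for every bloc, it or its complement is decisive. Giving each of the two a common type defines a two-voter rule onto $V$. By Proposition~\ref{prop:gs}, one of them, say $W$, dictates this rule. Suppose all members of $W$ have top $b$ but the outcome is $w\ne b$. Give the complement a common type with top $w$. The outcome stays $w$, and $W$ now gains by reporting a common type with top $b$. This proves the claim.

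Let $W$ be a minimal decisive bloc. If it is a singleton, we are done. Otherwise pick $x\in W$ other than the two chosen agents, and put $A=W\setminus\{x\}$ and $B=\Pi\setminus W$. Since $A$ is not decisive, $B\cup\{x\}$ is.

Suppose that $x$ has top $b$ and the outcome is $w\ne b$. Fix the type of $x$ and view $A$ and $B$ as two voters. Either can force $b$, and the outcome is $w$ when both have top $w$. By Proposition~\ref{prop:gs}, the range is $\{b,w\}$. Now change first $A$ and then $B$ to a type that has a third value as its top and ranks $w$ above $b$. The outcome stays $w$, which is then nobody's top. This contradicts Validity, so $x$ is a dictator.
\end{proof}

\section{Fast collusion-resistant protocols}\label{sec:protocols}

\subsection{\Flag: $f+1$ rounds when $c+f<n$}

The protocol has a parameter $M$, a rule that maps $n$ types to one of their tops. For plain consensus, $M$ returns the top of the first type. An agent \emph{misses} $y$ in a round if it receives nothing from $y$.

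\paragraph{Algorithm \Flag\ for agent $i$.}
\begin{enumerate}
\item In each round $r=1,\dots,f+1$, send $\theta_i$ and a flag to all agents, including $i$. Raise the flag if $r=1$ or if $i$ missed at least $r-1$ agents in round $r-1$.
\item Decide $\top$ at time $r$ if a message is malformed, if $i$ misses more than $f$ agents, or if $i$ receives a raised flag but misses fewer than $r-1$ agents.
\item At time $f+1$, let $r^*$ be the last round in which $i$ received a raised flag, and let $d$ be the smallest sender of a raised flag in that round. Let $\sigma_j$ be the type received from $j$ in round $r^*$, or the type received from $d$ if $j$ was missed. Decide $M(\sigma_1,\dots,\sigma_n)$.
\end{enumerate}

Note that no agent forwards another agent's value.

\begin{lemma}\label{lem:flagcons}
In an honest run nobody decides $\top$, and all agents alive at time $f+1$ compute the same $r^*$, $d$ and $\sigma$.
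\end{lemma}
\begin{proof}
An agent missed in round $r-1$ has crashed, so everybody misses it in round $r$. Hence step 2 never applies.

Let $A$ be the set of agents alive at time $f+1$. Let $r$ be the last round in which a member of $A$ receives a raised flag. There is a set $K$ of $r-1$ agents that everybody misses in round $r$. Suppose some $h\in A$ misses a further agent in that round. Then $r\le f$, and $h$ receives its own raised flag in round $r+1$, contrary to the choice of $r$. So every member of $A$ misses exactly $K$, and all receive the same messages in round $r$.
\end{proof}

\begin{lemma}\label{lem:flaglies}
Fix a legal deviation, a pattern $F$, and an honest agent $h$ that completes round $r\le f+1$.
\begin{enumerate}[label=(\alph*)]
\item In round $r$, agent $h$ misses the same agents as in the honest run under $F$.
\item If $h$ receives a raised flag from $x$ in round $r$, then it also does so in the honest run under $F$.
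\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose $(x,h,r)$ is present but $x$ sends $h$ nothing. Keep $F$ in the rounds before $r$, and make $x$ and $h$ correct. Crash other agents silently in round $r$ until exactly $f$ have crashed, which is possible since $f\le n-2$. Agent $x$ has the same history at time $r-1$ and again sends nothing. So $h$ misses $f+1$ agents and decides $\top$, contradicting legality.

(b) Assume $r\ge2$. Let $N$ be the set of agents whose links to $x$ are absent in round $r-1$. Keep the crashes of $N$ and make all other agents correct. The history of $x$ at time $r-1$ is unchanged, so $h$ still receives the raised flag. By (a), $h$ misses at most $|N|$ agents in round $r$. Legality gives $|N|\ge r-1$, so $x$ raises its flag in the honest run under $F$.
\end{proof}

\begin{lemma}\label{lem:seats}
Fix a legal deviation and a pattern $F$ with a correct honest agent $h$. Let $\sigma$ be the vector that $h$ computes in the honest run, and $\sigma'$ the one it computes under the deviation. If $\sigma_j$ was received from an honest agent, then $\sigma'_j=\sigma_j$.
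\end{lemma}
\begin{proof}
Let $r^*$ and $d$ refer to the honest run. By Lemma~\ref{lem:flaglies}, the deviation does not change the flags of honest agents, and it creates no new raised flag at $h$. If $d$ is honest, then $h$ selects $r^*$ and $d$ again and misses the same agents, so the claim holds.

If $d$ is a colluder, then $h$ selects some round $r'\le r^*$. The entries in question now belong to honest agents $j$ that $h$ hears in round $r^*$. It hears them in round $r'$ too.
\end{proof}

\begin{theorem}\label{thm:flag}
If $c\ge1$ and $c+f<n$, then \Flag\ is a deterministic $(c,f)$-resilient consensus protocol that takes $f+1$ rounds. No deterministic consensus protocol takes fewer.
\end{theorem}
\begin{proof}
Consensus follows from Lemma~\ref{lem:flagcons}. Since $c+f<n$, every pattern has a correct honest agent. If $\sigma_1$ comes from an honest agent, no legal deviation changes the decision, by Lemma~\ref{lem:seats}. Otherwise the honest run already decides the colluders' top. The lower bound is classical~\cite{DS83,AT99}.
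\end{proof}

The same argument covers other rules, such as the median on single-peaked preferences~\cite{Mou80}.

\begin{corollary}\label{cor:rules}
Restrict all types to a common domain. Suppose that under $M$ no set of voters with the same top can help one of its members by misreporting. If $c\ge1$ and $c+f<n$, then \Flag\ with rule $M$ is $(c,f)$-resilient, and in honest runs $\sigma_j=\theta_j$ for every correct $j$. For the median rule on single-peaked preferences, with $n\ge 3$ odd and $f<n/2$, it is $(n-1,f)$-resilient.
\end{corollary}
\begin{proof}
Correct agents are never missed in honest runs. By Lemma~\ref{lem:seats}, a legal deviation changes only entries of $\sigma$ that hold colluders' types. These types share a top and include those of all correct colluders, so none of them gains.

Under the median rule, voters with a common peak can only move the outcome further from it. This handles all patterns with a correct honest agent. In any other pattern the correct colluders form a majority, so the honest run decides their top.
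\end{proof}

\subsection{\Nom: $f+O(1)$ rounds against $n-1$ colluders}

When $c+f\ge n$, all honest agents may crash, and the attack from the introduction becomes possible. We prevent it by making the winner's crash impossible to prove. The last message that a candidate is required to send before deciding goes to a single agent. If that message arrives, no later silence shows that the candidate has crashed. We try many candidates at once, so that the adversary must spend many crashes to defeat them all.

Set $\Delta=f+960$ and $R=f+1520$. Set $k_e=80$ for $e<\Delta$, and $k_e=1$ for $e\ge\Delta$. The protocol has two components. The first elects a winner, and the second enforces the first.

\subsubsection{The election component}

The \emph{state} of an agent is $(e,\tau,\Lambda,S)$: an epoch number, the time it entered that epoch, a list of agents, and a set of nominees. To \emph{enter} an epoch is to set $e$, set $\tau$ to the current time, and empty $\Lambda$ and $S$. Everybody enters epoch $1$ at time $1$.

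There are two kinds of \emph{election messages}. A \emph{broadcast} goes to all agents, including the sender, and its \emph{header} is the sender's state. A \emph{nomination} goes to one agent, and its header is the sender's epoch. The following rules apply through round $R$.

\begin{enumerate}
\item Broadcast in rounds $\tau+1$, $\tau+2$ and $\tau+3$. At time $\tau+2$, let $\Lambda$ be the set of agents whose broadcasts arrived in that round.
\item Suppose the agent is the $\rho$-th smallest member of $\Lambda$. If $\rho\le\min(k_e,|\Lambda|/2)$, it is a \emph{candidate}, and its \emph{sponsor} is the $\rho$-th largest member of $\Lambda$. Otherwise it is a \emph{relay}.
\item A relay broadcasts in every later round. A candidate sends a nomination to its sponsor in round $\tau+4$, and sends no further election message in this epoch.
\item At each time $t\ge2$, apply the first rule that fits.
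\begin{enumerate}[label=(\alph*)]
\item If broadcasts of higher epochs arrived in round $t$, enter the highest of these epochs.
\item If $t=\Delta$ and no broadcast arrived, enter epoch $\Delta$. We call this a \emph{restart}.
\item Otherwise, if broadcasts of epoch $e$ arrived, replace $S$ by the union of their sets. A relay then adds the senders of all nominations of epoch $e$ that arrived. A relay that has $S=\emptyset$ at time $\tau+6$ \emph{times out} and enters epoch $e+1$.
\end{enumerate}
\item At time $R$, the agent's \emph{winner} is $\min S$.
\end{enumerate}

In an honest run, all states depend only on the failure pattern. A relay receives its own broadcasts, so its set $S$ only grows within an epoch. An epoch lasts at least six rounds, so all epoch numbers before time $\Delta$ are less than $\Delta$.

\subsubsection{Properties of the election}

All runs in this subsection are honest. Let $t_e$ be the first round in which some agent broadcasts with epoch $e$ and completes the round. Every agent alive at time $t_e$ entered $e$ at time $t_e-1$ or $t_e$. So all lists of these agents are formed in rounds $t_e+1$ and $t_e+2$, and each of them that is alive broadcasts in both rounds. The candidates alive at time $t_e+2$ therefore appear in one another's lists, and there are at most $k_e$ of them.

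The next lemma disregards restarts. We apply it only to epochs that end before time $\Delta$ or begin with or after a restart.

\begin{lemma}\label{lem:timeout}
Suppose the first timeout from epoch $e$ occurs at time $T$. Let $d$ agents crash in rounds $t_e+1,\dots,T$, and let $m$ agents be alive at time $T$. Then $d\ge1$. If $k_e=80$ and $m\ge160$, then $d\ge7$.
\end{lemma}
\begin{proof}
Let $w$ time out at $T=\tau_w+6$, where $\tau_w$ is its entry time. Let $L=\{x_1<\dots<x_m\}$ be the agents alive at time $T$, and let $K$ be the $d$ agents that crashed. Every $x\in L$ has a list with $L\subseteq\Lambda_x\subseteq L\cup K$.

No candidate $x\in L$ has a sponsor that is a relay in $L$. Indeed, $x$ entered $e$ by time $\tau_w+1$, so it nominates by round $T-1$. Such a sponsor would pass the nomination to $w$ by round $T$.

If $d=0$, all these lists equal $L$. Since $m\ge2$, agent $x_1$ is a candidate and its sponsor $x_m$ is a relay, a contradiction.

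Now let $k_e=80$, $m\ge160$ and $d\le6$. For $i\le74$, the rank of $x_i$ in its own list lies in $[i,i+6]$, so $x_i$ is a candidate. If its sponsor were in $L$, it would be among the $80$ largest members of $L$, and hence a relay. So all these $74$ sponsors are in $K$.

Consider $y\in K$, and let $j$ members of $L$ be larger than $y$. In any list containing $y$, its position from the top lies in $[j+1,j+6]$. So $y$ can sponsor $x_i$ only if $j-5\le i\le j+6$. Thus $K$ sponsors at most $6\cdot12=72$ of these candidates, a contradiction.
\end{proof}

\begin{lemma}\label{lem:elect}
Before round $\Delta-1$, the live agents reach a common epoch in which only relays broadcast and nobody times out any more. At time $R$, all live agents have the same epoch and the same nonempty set $S$.
\end{lemma}
\begin{proof}
Let $s(t)$ be $t$ minus the number of crashes in rounds $1,\dots,t$. First disregard restarts. All timeouts from epoch $e$ occur by time $t_e+6$. Let $u_e$ be the first round from $t_e+7$ on in which nobody crashes. There are two cases.

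If some agent alive at time $u_e-1$ is in a higher epoch, then $t_{e+1}\le u_e$, and we say that $e$ \emph{fails}. Every round from $t_e+7$ to $t_{e+1}-1$ has a crash. With $d$ as in Lemma~\ref{lem:timeout},
\[
s(t_{e+1})\le s(t_e)+7-d .
\]
Otherwise we say that $e$ \emph{settles} in round $u_e$, and $s(u_e)\le s(t_e)+7$. In this case every live relay has passed its timeout with $S\ne\emptyset$, and all nominations have been sent. If a relay is alive, then after round $u_e$ all live agents hold the same nonempty $S$. They keep it for as long as they stay in epoch $e$.

We have $t_1=2$. A failing epoch with $m\ge160$ does not increase $s$. Each failing epoch contains a crash, so at most $158$ of them have $m<160$, and each of these adds at most $6$. Hence some epoch settles in a round $u$ with $s(u)\le2+948+7=957$. Thus $u\le f+957$, which proves the first statement.

If no relay is alive at time $u$, then all agents alive at time $\Delta$ restart. So if nobody restarts, we are done. Suppose somebody does. Then no agent alive at time $\Delta$ broadcast in that round, so all of them are candidates. There are at most $80$ of them, and at most $78$ can still crash.

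Let $u'$ be the first round after $\Delta$ without a crash. If no agent alive at time $u'-1$ has entered epoch $\Delta$, then no live agent ever does. In that case not everybody restarted, so the live agents hold a common nonempty $S$ and keep it.

Otherwise $t_\Delta\le u'$ and $s(t_\Delta)\le s(\Delta)+1$. At most $78$ further epochs fail, each adding at most $6$ to $s$. So some epoch settles by round $\Delta+78+1+468+7<R$. It has at most one live candidate, so some correct agent is a relay. The live agents therefore hold a common nonempty $S$.
\end{proof}

We write $W(F)$ for the common winner under $F$. Before sending its nomination, $W(F)$ completed three broadcasts.

\subsubsection{The enforcement component}

Each agent $x$ has private bits $\beta_x(y,r)$, for $y\ne x$ and $1\le r\le R$.
\begin{enumerate}
\item If $x$ sends $y$ an election message in round $r$, it attaches $\beta_x(y,r)$. Otherwise it sends $y$ a ping if this bit is $1$, and nothing if it is $0$.
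\item Each election message carries a \emph{stamp}: the bits that its sender received in the previous round, with silence read as $0$. A broadcast also carries the sender's top and its \emph{log}. The log lists the sender, round, header and stamp of every election message received so far.
\item In round $R+1$, every agent that is not its own winner sends its log to all. An agent that is its own winner sends nothing, and decides its top at time $R+1$.
\item In round $R+2$, everybody sends its log to all. The undecided agents then decide their winner's top.
\item In every round, before taking any decision, an undecided agent checks that its history has an \emph{explanation}. This is an honest run in which the agent has its actual type and bits and this same history. If there is none, it decides $\top$.
\end{enumerate}

An honest run explains itself. By Lemma~\ref{lem:elect}, \Nom\ solves consensus in $R+2$ rounds and decides the top of $W(F)$.

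The bits can be coins. If $|V|>2nR$, they can instead be read from the type. List the values other than the top in a fixed order and pair consecutive ones. Each pair gives one bit, according to which of its two values the agent prefers. For a fixed top, every bit string comes from some type. In both versions, a legal deviation must therefore work for all values of an honest agent's bits.

\subsubsection{Proof of resilience}

We first show that colluders cannot alter the election as seen by a correct honest agent.

\begin{lemma}\label{lem:rigid}
Fix a legal deviation and an honest agent $h$. Let $F$ be any pattern in which $h$ is correct. In every round up to $R$, agent $h$ receives election messages from the same agents, and with the same headers, as in the honest run under $F$.
\end{lemma}
\begin{proof}
We use induction on the round, for all patterns, types and bits at once. In round $1$, an election message would have no explanation. Assume the statement through round $t<R$, and consider $x\ne h$ with $(x,h,t+1)$ present.

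Let $Y$ be the set of agents whose links to $x$ are present in round $t$, and let $N=\Pi\setminus Y$. Then $x,h\in Y$. Modify $F$ so that the members of $N$ that have not crashed earlier crash silently in round $t$, and the members of $Y$ complete rounds $t$ and $t+1$. This does not change the history of $x$ at time $t$, with or without the deviation. So we may assume that $F$ has this form. Call the honest run under $F$ the \emph{reference run}.

For $y\in Y$, let $F^y$ agree with $F$ through round $t+1$, keep $h$ and $y$ correct, and have exactly $f$ faulty agents. The additional crashes are silent and occur in round $t+2\le R+1$. This is possible because $f\le n-2$. By legality, the history of $h$ at its decision, in the deviated run under $F^y$, has an explanation. Call it a \emph{$y$-explanation}. All these explanations give $h$ the same history through round $t+1$.

\smallskip\noindent\emph{Claim 1. In a $y$-explanation, $y$ is correct.}

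In an honest run, every other live agent sends to $h$ in the round in which $h$ decides. Under $F^y$, agent $h$ hears none of the $f$ faulty agents in that round. They are therefore faulty in the explanation, and nobody else is. We may take $h$ to be correct as well.

\smallskip
For $t=1$, an $x$-explanation now shows that $h$ receives the initial broadcast of $x$, as required. So let $t\ge2$.

\smallskip\noindent\emph{Claim 2. Under any $F^y$, no log received by $h$ lists a round-$t$ message from an agent $q\in N$.}

To be explained, such an entry must have $\beta_h(q,t-1)$ in its stamp. This bit is sent only to $q$, which sends nothing from round $t$ on. Flipping the bit leaves the history of $h$ unchanged, and the entry then has no explanation. This contradicts legality.

\smallskip\noindent\emph{Claim 3. Suppose $q\in Y$ completes round $t$ in one of these explanations. Then its triple $(e,\tau,\Lambda)$ at time $t-1$ is as in the reference run. So are the recipients and headers of its election messages in round $t$.}

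In both runs $h$ receives all broadcasts of $q$ through round $t$, and by induction their rounds and headers agree. If $q$ broadcasts in round $t$, the header gives its state at time $t-1$. Otherwise its last broadcast was its third as a candidate. That header contains $(e,\tau,\Lambda)$, which has not changed by time $t-1$, because entering an epoch causes a broadcast. This triple determines the nomination.

\smallskip
By inspection of the rules, the recipients and headers of an agent's election messages in round $t+1$ are determined by two things. These are its triple at time $t-1$, and the senders and headers of the election messages it receives in round $t$. We consider two cases.

\smallskip\noindent\emph{Case 1: $h$ receives a broadcast from $x$ in round $t+1$.}
Consider the round-$t$ entries in its log. For each $y\in Y$, apply Claims 1 and 3 to a $y$-explanation. They show that the log lists from $y$ exactly what $y$ sends to $x$ in the reference run. By Claim 2, it lists nothing from $N$. So in any of the explanations, $x$ receives the same headers in round $t$ as in the reference run. By Claim 3 it also has the same triple, so it sends the same header in round $t+1$.

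\smallskip\noindent\emph{Case 2: $h$ receives no broadcast from $x$ in round $t+1$.}
Let $E$ be an $x$-explanation. In $E$, agent $x$ is correct and does not broadcast in round $t+1$. So it is a candidate with $\tau+3\le t$, and it enters no epoch at time $t$. By Claim 3, it has the same triple at time $t-1$ in the reference run. If it enters no epoch at time $t$ there either, it sends the same nomination, or none, in both runs. It remains to exclude rules 4(a) and 4(b) in the reference run.

Suppose $x$ receives a higher epoch from $y\in Y$ in round $t$ of the reference run. Then $y$ entered that epoch at time $t-1$, since an earlier broadcast would already have moved $x$. By induction, $h$ receives the same header from $y$ in round $t$ under the deviation. In a $y$-explanation, $y$ is correct and must broadcast again in round $t+1$. So $h$ does receive a broadcast from $y$ in round $t+1$. Hence $y$ completes round $t$ in $E$, and $x$ receives the higher epoch in $E$, a contradiction.

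Suppose $t=\Delta$ and $x$ receives no broadcast in round $\Delta$ of the reference run. In $E$ it receives one, say from $y$. Since $x$ is correct in $E$, its log reaches $h$ in the round in which $h$ decides. Claim 2 gives $y\in Y$. By Lemma~\ref{lem:elect}, $y$ is a relay in $E$, and its header in round $\Delta-1$ shows this to $h$. By induction, $y$ sends the same header in the reference run. It therefore broadcasts to $x$ in round $\Delta$ of that run, a contradiction.
\end{proof}

We next show that an honest winner keeps its victory even if it crashes.

\begin{lemma}\label{lem:ghost}
Fix a legal deviation and a pattern $F$. If $h=W(F)$ is honest, then every correct agent decides $v_h$.
\end{lemma}
\begin{proof}
Suppose first that $h$ completes round $R+1$. Making $h$ correct changes nothing through that round. By Lemma~\ref{lem:rigid}, $h$ decides $v_h$ at time $R+1$, and Uniform Agreement gives the claim.

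Otherwise fix a correct agent $z$. Consider pairs $(y,t)$ with $y$ alive at time $t$, and draw an arrow from $(y,t)$ to $(y',t+1)$ when the link $(y,y',t+1)$ is present. Let $P$ be the set of pairs from which some pair $(z,t')$ can be reached. Let $s\le R$ be the last time with $(h,s)\in P$. We will build a run that looks the same on $P$ and in which $h$ decides.

Consider the honest run under $F$, and let $e$ be the common epoch at time $R$. Nobody completes a round in which it broadcasts a higher epoch. So a live agent in a higher epoch has just entered it, and passes it along every arrow in the next round. Since no agent alive at time $R$ is above $e$, no pair of $P$ up to time $R$ is above $e$.

Let $\tau$ be the time at which $h$ entered $e$. Its nomination of round $\tau+4$ was delivered and was passed on to $z$. Hence $s\ge\tau+3$, and $h$ is still a candidate of epoch $e$ at time $s$.

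Define $F^*$ from $F$ by making $h$ correct and changing the links into $h$ after time $s$. For $t>s$ and $y\ne h$, the link $(y,h,t)$ is present in $F^*$ exactly when $(y,z,t)$ is present in $F$.

We claim that in the honest run under $F^*$, the pairs of $P$ have the same states as under $F$, and $h$ stays in epoch $e$ from time $s$ to time $R$. This follows by induction on time. While $h$ stays in $e$, it sends no election message along a new link. After time $s$, it receives exactly the broadcasts that $z$ receives. None has a higher epoch. If $s<\Delta$, then $e<\Delta$, so $z$ does not restart and neither does $h$. This proves the claim, and it follows that $W(F^*)=h$.

Now set $\beta_h(y,r)=0$ whenever $r>s+1$, and whenever $r=s+1$ and $(h,y,r)$ is absent in $F$. Keep the top of $h$ and all other bits and types. Run the deviation under $F^*$. By Lemma~\ref{lem:rigid}, $h$ goes through the same states as in the honest run under $F^*$. So in rounds $s+1,\dots,R+1$ it sends messages only in round $s+1$, and only along links present in $F$. It decides $v_h$ at time $R+1$. Let it then crash silently in round $R+2$. The resulting pattern has the same faulty agents as $F$.

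Compare this run with the original deviated run under $F$. A pair in $P$ has the same incoming links in both, apart from new links from $h$, which carry nothing. The messages of $h$ along the old links into $P$ depend only on its history up to time $s$, its top, and unchanged bits. By induction on time, every pair in $P$ has the same history in both runs. In the new run $z$ decides $v_h$, by legality. So it does in the original run.
\end{proof}

\begin{theorem}\label{thm:nom}
For every $f\le n-2$, \Nom\ is an $(n-1,f)$-resilient consensus protocol that takes $f+1522$ rounds. It is deterministic if $|V|>2n(f+1520)$. For every $V$ it can be run with private coins, and is then resilient in the sense of Remark~2.
\end{theorem}
\begin{proof}
We have seen that the protocol solves consensus in $R+2$ rounds. Consider a legal deviation and a pattern $F$. If $W(F)$ is a colluder, the honest run already decides the coalition's top. Otherwise the deviation does not change the decision, by Lemma~\ref{lem:ghost}.
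\end{proof}

\subsection{Protocol complexity}

For plain consensus, a message of \Flag\ needs only one value and one bit, and the local computation is counting. Messages of \Nom\ have size polynomial in $n$ and $\log|V|$. Its consistency check is a finite search, for which we claim no polynomial bound. We have not optimized the additive constant, and Theorem~\ref{thm:nom} improves on $3f+4$ only for large $f$.

\section{Impossibility of resisting $n-1$ colluders in $f+1$ rounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
If $|V|\ge3$ and $3\le f\le n-2$, then every deterministic $(n-1,f)$-resilient consensus protocol needs at least $f+2$ rounds.
\end{theorem}

For the rest of this section, suppose that such a protocol takes $f+1$ rounds. Let $D(F)$ be its dictator from Lemma~\ref{lem:dict}. Suppose that an agent is correct in two patterns and, for all types, has the same history at time $f+1$ in both. Then the two patterns have the same dictator. We use this fact repeatedly.

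\begin{lemma}\label{lem:late}
Let $F$ have $k<f$ crashes, all by round $r$, where $r\ge k+2$. If $G$ is obtained by adding one crash in round $r$, then $D(G)=D(F)$.
\end{lemma}
\begin{proof}
The statement is clear for $r>f+1$. We use downward induction on $r$, for all $k$ at once. Let $p$ be the new faulty agent. If $p$ reaches everybody, this is indistinguishable from a silent crash in round $r+1$, and induction applies.

It remains to show that removing one link $(p,q,r)$ does not change the dictator. If $q$ does not complete round $r$, or if $r=f+1$, then a correct agent other than $q$ sees no difference. Otherwise $k+2\le r\le f$. Add a silent crash of $q$ in round $r+1$ to both patterns. By induction this changes neither dictator, and the resulting patterns are indistinguishable to correct agents.
\end{proof}

The next two lemmas each come from one deviation. In the first, a colluder supplies a lost message of its partner.

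\begin{lemma}\label{lem:conceal}
Suppose $p$ crashes in round $1$ of $F$ without reaching $q$. Let $F'$ be $F$ with the link $(p,q,1)$ added. Then $D(F)\in\{p,q,D(F')\}$.
\end{lemma}
\begin{proof}
Otherwise let $h=D(F)$ and $C=\Pi\setminus\{h\}$. Agent $q$ knows the type of $p$, so it can always act as if it had received whatever $p$ sends it in round $1$. Every resulting run is an honest run under a pattern with that link present, so the deviation is legal. Let $C$ have a common top different from $v_h$. Under $F$ the decision becomes the top of $D(F')\in C$, which is profitable.
\end{proof}

The second deviation is the attack from the introduction. It shows that the survivors can never be sure that a crashed dictator did not decide.

\begin{lemma}\label{lem:alibi}
Suppose all crashes of $F$ occur by round $f$, and $h=D(F)$ is faulty. Let $\theta$ give $h$ top $b$ and everybody else top $a\ne b$. Then there are a pattern $F^*$ and types $\theta^*$, differing from $\theta$ only at $h$, with the following properties.
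\begin{enumerate}[label=(\roman*)]
\item In the honest run $(F^*,\theta^*)$, agent $h$ decides $b$.
\item An agent other than $h$ is faulty in $F^*$ exactly when it is faulty in $F$.
\item Let $x\ne h$, let $y$ be correct in $F$, and let $r\le f+2$. The link $(x,y,r)$ is present in both patterns or in neither. If it is present, $x$ has the same history at time $r-1$ in the honest runs $(F,\theta)$ and $(F^*,\theta^*)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $C=\Pi\setminus\{h\}$ deviate as follows when its types are those in $\theta$. The colluders run the protocol but withhold their decisions. In every round, each also sends all the others everything it has received so far. At time $f+3$, a colluder is \emph{sure} if $h$ never decides in any run consistent with what that colluder has received. For $f+1$ further rounds, the colluders flood the news that somebody is sure. One of these rounds has no crash, so all who finish agree on whether they have heard the news. If they have, they decide $a$. Otherwise they decide as the protocol prescribed.

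This deviation is legal, since the colluders change the decision only when $h$ never decides. It is not profitable, so under $(F,\theta)$ no correct agent is sure. Fix a correct agent $z$. There is a run $(F^*,\theta^*)$ in which $h$ decides and $z$ has received the same messages by time $f+3$.

These messages contain everything that the agents correct in $F$ had received by time $f+2$. This gives (iii), and shows that those agents complete round $f+2$ in $F^*$. Remove any later crashes of theirs. Then (ii) holds. In the honest run $(F^*,\theta^*)$, agent $z$ decides $b$, so $h$ does too.
\end{proof}

As a consequence, the crash of a dictator does not count toward the crashes needed to replace it.

\begin{lemma}\label{lem:persist}
Let $F$ have $k<f$ crashes, all by round $k$, and let $h=D(F)$ be faulty. If $G$ is obtained by adding one crash in round $k+1$, then $D(G)=h$.
\end{lemma}
\begin{proof}
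Take $\theta,\theta^*,F^*$ from Lemma~\ref{lem:alibi}, and let $Z$ be the set of agents correct in $F$. By (iii), the $k-1$ faulty agents other than $h$ crash by round $k+1$ in $F^*$, and reach no member of $Z$ in that round. Moreover, the members of $Z$ have the same histories through round $k+1$ in $(F,\theta)$ and $(F^*,\theta^*)$. We construct a pattern $G^*$ that contains the added crash and has decision $b$ under $\theta^*$.

Suppose $h$ decides by time $k$ in $(F^*,\theta^*)$. Add the new crash to $F^*$, and let $h$ crash silently in round $k+1$ if it has not crashed earlier. The decision is $b$ by Uniform Agreement.

Otherwise $h$ completes round $k+1$ in $F^*$, and it sends nothing to $Z$ in that round. Make $h$ correct. It still decides $b$, so it is the dictator of this pattern, which has $k-1$ crashes. Add the new crash in round $k+1$, and then a silent crash of $h$ in round $k+2$. By two applications of Lemma~\ref{lem:late}, $h$ remains the dictator, so the decision is $b$.

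In both cases, the members of $Z$ receive nothing from outside $Z$ after time $k$. They therefore have the same histories in $(G^*,\theta^*)$ and $(G,\theta)$. So the decision in $(G,\theta)$ is $b$, and $D(G)=h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $p$ be the dictator of the pattern without crashes. For $B\subseteq\Pi\setminus\{p\}$, let $F_B$ be the pattern whose only crash is that of $p$, in round $1$, reaching exactly the other agents outside $B$.

The pattern $F_\emptyset$ is indistinguishable from a silent crash of $p$ in round $2$, so $D(F_\emptyset)=p$ by Lemma~\ref{lem:late}. If $p$ reaches nobody, the decision cannot depend on its type. So there is a minimal nonempty $B$ with $D(F_B)\ne p$. For every $q\in B$, Lemma~\ref{lem:conceal} gives $D(F_B)=q$. Hence $B=\{q\}$ for some $q$, and $D(F_{\{q\}})=q$.

Pick a third agent $j$. Add a crash of $q$ in round $2$, reaching only $j$, to $F_\emptyset$ and to $F_{\{q\}}$. Call the resulting patterns $H$ and $K$. Lemma~\ref{lem:persist} with $k=1$ gives $D(H)=p$. Lemma~\ref{lem:conceal} then gives $D(K)\in\{p,q\}$.

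Suppose $D(K)=p$, and apply Lemma~\ref{lem:alibi} to $K$. The link $(q,j,2)$ is present. So in the run $(F^*,\theta^*)$, agent $q$ receives nothing from $p$ in round $1$, while $p$ decides $b$. By Validity, the top of $\theta^*_p$ is $b$. Agent $p$ does not decide before round $1$, since after a silent crash of $p$ in round $1$ the others would decide $a$. So $p$ completes round $1$, and with type $\theta^*_p$ it sends $q$ nothing in that round. Under $\theta^*$, the patterns $F_\emptyset$ and $F_{\{q\}}$ then give the same run. But their dictators $p$ and $q$ have different tops, a contradiction. Thus $D(K)=q$.

Finally, add a silent crash of $j$ in round $3$ to both $H$ and $K$. Since $f\ge3$, Lemma~\ref{lem:persist} with $k=2$ shows that the dictators are still $p$ and $q$. The two patterns differ only in the link $(p,q,1)$. This link affects only $q$ and then $j$, which crashes without telling anybody. No correct agent can distinguish the two patterns, so they have the same dictator, a contradiction.
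\end{proof}

\section{Conclusion and future directions}\label{sec:end}

For $f\le n-2$, resisting strategic manipulations costs at most an additive constant number of rounds, given private coins or a large set of values. It costs nothing when $c+f<n$. For deterministic protocols against $n-1$ colluders and $3\le f\le n-2$, it costs at least one round. By Corollary~\ref{cor:rules}, that round can be saved when preferences are single-peaked, $n$ is odd and a majority is correct.

Several questions remain. (a) What is the exact additive cost when $c+f\ge n$? (b) Are $f+O(1)$ rounds enough when $f=n-1$, where counting crashes no longer deters anybody? (c) For small $V$, can Theorem~\ref{thm:nom} be made deterministic, or be made to defeat manipulations with high probability? (d) Can these round bounds be combined with early stopping?

\begin{thebibliography}{99}
\bibitem{AT99} M.~K. Aguilera and S.~Toueg. A simple bivalency proof that $t$-resilient consensus requires $t+1$ rounds. \emph{Information Processing Letters}, 71:155--158, 1999.
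\bibitem{BCZ12} X.~Bei, W.~Chen, and J.~Zhang. Distributed consensus resilient to both crash failures and strategic manipulations. arXiv:1203.4324, 2012.
\bibitem{CGPS17} A.~Clementi, L.~Gual\`a, G.~Proietti, and G.~Scornavacca. Rational fair consensus in the GOSSIP model. arXiv:1705.09566, 2017.
\bibitem{DS83} D.~Dolev and H.~R. Strong. Authenticated algorithms for Byzantine agreement. \emph{SIAM Journal on Computing}, 12(4):656--666, 1983.
\bibitem{DG02} P.~Dutta and R.~Guerraoui. The inherent price of indulgence. In \emph{PODC}, 2002.
\bibitem{DM90} C.~Dwork and Y.~Moses. Knowledge and common knowledge in a Byzantine environment: crash failures. \emph{Information and Computation}, 88(2):156--186, 1990.
\bibitem{Gib73} A.~Gibbard. Manipulation of voting schemes: a general result. \emph{Econometrica}, 41(4):587--601, 1973.
\bibitem{HV16} J.~Y. Halpern and X.~Vila\c{c}a. Rational consensus. In \emph{PODC}, 2016. arXiv:2005.10141.
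\bibitem{Mou80} H.~Moulin. On strategy-proofness and single peakedness. \emph{Public Choice}, 35:437--455, 1980.
\bibitem{RG21} A.~Ranchal-Pedrosa and V.~Gramoli. Rational agreement in the presence of crash faults. arXiv:2111.01425, 2021.
\bibitem{Sat75} M.~A. Satterthwaite. Strategy-proofness and Arrow's conditions. \emph{Journal of Economic Theory}, 10(2):187--217, 1975.
\bibitem{ZSZ22} Y.~Zhang, B.~Shen, and Y.~Zhao. Rational uniform consensus with general omission failures. arXiv:2208.07740, 2022.
\end{thebibliography}

\end{document}
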